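# Coordinate-Descent Incremental LMS with Predetermined Gains: Asymptotic Error Bounds with the Sharp Constant 3 + 2√2

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the coordinate-descent incremental least-mean-square (CD-ILMS) algorithm, each entry of each update is lost with probability $\pi$. We ask what these losses cost when the step-size is replaced by the best predetermined gains. The data are independent and identically distributed, and the estimate is the only memory. The gains may be designed from the regressor covariance and the number $N$ of updates, but they do not see which entries are lost. Let $\Gamma$ be the least final excess mean-square error (EMSE), relative to the Cramér–Rao value, as $N\to\infty$. We prove that $1/(1-\pi)\le\Gamma\le(3+2\sqrt2)/(1-\pi)$ for every filter length and every positive-definite covariance. For $\pi>0$, no uniform upper bound holds for scalar step-sizes or for gain matrices that commute with the covariance. A lower bound for oversampled band-limited inputs shows that the constant is sharp: the worst-case $\Gamma$ tends to $3+2\sqrt2$ as $\pi\downarrow0$, although it equals one at $\pi=0$. As $\pi\uparrow1$, the worst-case $\Gamma$ is $(1+o(1))/(1-\pi)$.

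**Keywords:** adaptive estimation; coordinate-descent; incremental algorithm; partial update; lower bound

## 1. Introduction

In an incremental network, one estimate travels along a Hamiltonian cycle and each node corrects it with its latest measurement. The incremental LMS (ILMS) algorithm [1] is the basic method of this kind. Its nodes need no state apart from the circulating estimate.

Khalili et al. [2] considered the case in which each entry of the correction is missing with probability $\pi$. For small constant step-sizes, they report that the resulting CD-ILMS algorithm reaches the steady-state error of ILMS in $1/(1-\pi)$ times as many iterations. This comparison uses the same step-size in both algorithms. It does not show whether better gains can beat the factor $1/(1-\pi)$, or whether that factor can be attained against an optimally tuned full-update algorithm. We study both questions.

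Several lines of work are related. Random partial updates of a single LMS filter were studied in [3]. The factor $1/(1-\pi)$ was derived for diffusion networks in [4], where it is also shown that masking can change the steady-state mean-square deviation. Without masking, stochastic approximation attains the Cramér–Rao value asymptotically [5]. The closest result with masking is due to Philippenko and Dieuleveut [6], who determine the leading error term of averaged LMS with compressed gradients. For Bernoulli masks, filter length $L$ and regressor covariance $R$, this term exceeds the Cramér–Rao value by the factor

$$1+\frac{\pi}{1-\pi}\,\frac{\operatorname{tr}(R^{-1}\operatorname{diag}R)}{L},\tag{1}$$

which can grow linearly with the eigenvalue spread. A related inflation occurs in sketched Newton methods [7]. Remedies such as error feedback [8] and gradient averaging [9] store an additional vector. These works analyze particular algorithms. Here we optimize over all predetermined gains, without additional memory.

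For independent and identically distributed (i.i.d.) data with known covariance, and in the limit of many updates, our contributions are the following:

1. No predetermined gains beat the factor $1/(1-\pi)$ (Proposition 1).
2. An explicit schedule of matrix gains replaces (1) by at most $(3+2\sqrt2)/(1-\pi)$, for every covariance. It uses part of the estimate as temporary storage (Proposition 2).
3. The constant $3+2\sqrt2$ cannot be lowered. For long filters with heavily oversampled inputs, every $\pi>0$ forces essentially this loss (Proposition 3).
4. As $\pi\uparrow1$, the factor $1/(1-\pi)$ is attainable to leading order, uniformly over covariances and filter lengths (Proposition 4).
5. For $\pi>0$, scalar gains and gains that commute with $R$ have unbounded worst-case loss (Proposition 5).

Section 2 describes the algorithms. Section 3 proves the bounds and their sharpness. Section 4 treats sparse updates and restricted gains. Section 5 gives examples, and Section 6 concludes.

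**Notation:** Regressors are row vectors, and all other vectors are columns. The standard basis is $e_1,\dots,e_L$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the sum of singular values, and $(\cdot)^+$ for the pseudoinverse. Throughout,

$$p=1-\pi,\qquad \rho=\frac{\pi}{1-\pi},\qquad \alpha=3+2\sqrt2,\qquad \Lambda_L=\alpha\,\frac{(\sqrt{L+1}-1)^2}{L}.$$

Thus $1+\rho=1/p$, $\alpha=(1+\sqrt2)^2$, $\Lambda_L\le\alpha$, and $\Lambda_L\to\alpha$ as $L\to\infty$.

## 2. Algorithm Description

A ring of $K$ nodes estimates $w^o\in\mathbb R^L$. We give the update of node $k$ in cycle $t$ the index $n=(t-1)K+k$. At this update the node observes a regressor $u_n$ and the measurement $d_n=u_nw^o+v_n$. We consider the recursions

$$\psi_0=0,\qquad \psi_n=\psi_{n-1}+\Pi_n\,g_n(u_n)\,(d_n-u_n\psi_{n-1}),\qquad n=1,\dots,N,\tag{2}$$

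where the mask $\Pi_n$ is a diagonal zero–one matrix and $g_n(u_n)\in\mathbb R^L$ is the gain.

The CD-ILMS algorithm has $g_n(u)=\mu_ku^{\mathsf T}$. The class (2) also contains Newton-type gains, regularized normalized LMS, sign-regressor LMS, and rules that select the largest regressor entries. Our general lower bounds cover the whole class. Our constructions use only *linear gains* $g_n(u)=G_nu^{\mathsf T}$.

## 3. Performance Analysis

### 3.1. Data Model and Assumptions

**Assumption 1.** *The regressors are i.i.d., with finite fourth moments and $\mathbb E[u_n^{\mathsf T}u_n]=R\succ0$. The noises $v_n$ are i.i.d., with mean zero and variance $\sigma^2>0$. All diagonal mask entries are i.i.d. and equal zero with probability $\pi\in[0,1)$. The three sequences are independent.*

**Assumption 2.** *The functions $g_n$ are deterministic, and $\mathbb E\|g_n(u_n)\|^4<\infty$. They may be designed from $N$, $\pi$ and the laws of $u_n$ and $v_n$. They do not depend on $w^o$, the masks, or earlier data.*

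Define the final EMSE and the *loss factor* by

$$\zeta_N=\sup_{\|w^o\|\le1}\mathbb E\big[(w^o-\psi_N)^{\mathsf T}R\,(w^o-\psi_N)\big],\qquad
\Gamma(R,\pi)=\limsup_{N\to\infty}\ \inf_{g_1,\dots,g_N}\frac{N\zeta_N}{\sigma^2L}.$$

The reference $\sigma^2L/N$ is the Cramér–Rao value for Gaussian noise. Our bounds hold for all data laws with the given $R$, so the notation omits these laws. The lower bounds also hold with $\liminf$ in place of $\limsup$. Let $\Gamma^*(\pi)$ be the supremum of the loss factor over all filter lengths and all data laws in Assumption 1.

### 3.2. Variance Relation

Write $R=B^{\mathsf T}B$, where $B$ is invertible with columns $b_1,\dots,b_L$. Unless stated otherwise, $B$ is upper triangular with positive diagonal. Put $z_n=B^{-\mathsf T}u_n^{\mathsf T}$ and $x_n=B(w^o-\psi_n)$. Then $\mathbb E[z_nz_n^{\mathsf T}]=I$, and the EMSE is $\mathbb E\|x_N\|^2$.

We count updates backward. For $j=N+1-n$, define

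$$A_j=p\,\mathbb E[g_nz_n^{\mathsf T}],\qquad \Phi_0=I,\qquad \Phi_j=\Phi_{j-1}(I-BA_j).$$

Thus $\Phi_j$ is the mean transition matrix of the last $j$ updates. With the zero-mean matrix $\Xi_n=BA_j-B\Pi_ng_nz_n^{\mathsf T}$, recursion (2) becomes

$$x_n=(I-BA_j)x_{n-1}+\Xi_nx_{n-1}-B\Pi_ng_nv_n.$$

The last two terms are mutually uncorrelated martingale differences. Hence

$$\mathbb E\|x_N\|^2=\mathbb E\|\Phi_Nx_0\|^2+\sum_{j}\mathbb E\|\Phi_{j-1}\Xi_nx_{n-1}\|^2+\sigma^2\sum_j\mathbb E\|\Phi_{j-1}B\Pi_ng_n\|^2.\tag{3}$$

For a matrix $A$ with rows $a_i^{\mathsf T}$, let

$$q(\Phi,A)=\|\Phi BA\|_F^2+\rho\sum_{i=1}^L\|\Phi b_i\|^2\|a_i\|^2.$$

We have $\mathbb E[\Pi_nM\Pi_n]=p^2(M+\rho\operatorname{diag}M)$ for every fixed $M$. Moreover, $p^2\mathbb E[g_ng_n^{\mathsf T}]-A_jA_j^{\mathsf T}$ is the second-moment matrix of $pg_n-A_jz_n$. Therefore

$$\mathbb E\|\Phi B\Pi_ng_n\|^2\ge q(\Phi,A_j),\tag{4}$$

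with equality for linear gains.

Let $a_{j,i}^{\mathsf T}$ be the rows of $A_j$, and set

$$\Delta_j=\Phi_{j-1}-\Phi_j=\sum_i(\Phi_{j-1}b_i)\,a_{j,i}^{\mathsf T},$$

$$U=N\sum_j\|\Delta_j\|_F^2,\qquad V=N\sum_{j,i}\|\Phi_{j-1}b_i\|^2\|a_{j,i}\|^2.$$

From (3) and (4),

$$N\zeta_N\ge N\|\Phi_NB\|^2+\sigma^2(U+\rho V).\tag{5}$$

The Cauchy–Schwarz inequality gives

$$\sum_j\|\Delta_j\|_F\le\sqrt U,\qquad \sum_{j,i}\|\Phi_{j-1}b_i\|\,\|a_{j,i}\|\le\sqrt{LV}.\tag{6}$$

In proving lower bounds, it suffices to consider sequences of schedules with $N\to\infty$ and $N\zeta_N$ bounded. For these, (5) implies $\Phi_N\to0$.

**Proposition 1 (Universal Lower Bound).** *Under Assumptions 1 and 2, $\Gamma(R,\pi)\ge1/(1-\pi)$.*

**Proof.** By (6), the quantity $L-\operatorname{tr}\Phi_N=\sum_j\operatorname{tr}\Delta_j$ is at most $\sqrt{LU}$ and at most $\sqrt{LV}$. Hence

$$U\ge L-o(1),\qquad V\ge L-o(1).\tag{7}$$

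The claim follows from (5). □

### 3.3. A Doubling Construction

We design gains in continuous backward time. A *control* is a piecewise continuous matrix function $A(s)$ on a compact interval, with finitely many jumps and finite one-sided limits. It moves a matrix according to

$$\dot\Phi(s)=-\Phi(s)BA(s),$$

and the resulting path has *length* $\int\sqrt{q(\Phi(s),A(s))}\,ds$. Let $D(\Phi,\Phi')$ be the infimum of all $\ell$ such that paths from $\Phi$ of length at most $\ell$ end arbitrarily close to $\Phi'$. The matrices may be singular.

By definition, $D$ is lower semicontinuous in its second argument. It also satisfies the triangle inequality. Indeed, for a fixed control, the length and the endpoint depend continuously on the starting matrix. We can therefore choose the second control first and then make the first path sufficiently accurate.

We also need the following fact:

$$\operatorname{range}E\subseteq\operatorname{range}\Phi\quad\Longrightarrow\quad D(\Phi,\Phi+\delta E)=O(\delta)\ \text{ as }\delta\downarrow0.\tag{8}$$

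To see this, write $E=\Phi Z$. The control $-\delta B^{-1}(I+s\delta Z)^{-1}Z$ on $[0,1]$ has size $O(\delta)$ and produces the path $\Phi(I+s\delta Z)$.

**Lemma 1 (Realization).** *Linear gains achieve a loss factor of at most $D(I,0)^2/L$.*

**Proof.** Fix $\ell>D(I,0)$ and $\varepsilon,\theta\in(0,1)$. Choose a path from $I$ of length less than $\ell$ whose endpoint has norm at most $\varepsilon$. Reparametrize it on $[0,1]$ in proportion to $\int(\sqrt q+\eta)\,ds$. For small $\eta>0$, this gives $q\le\ell^2$ everywhere. Put $N'=\lfloor(1-\theta)N\rfloor$ and $m_n=\mathbb E\|x_n\|^2$.

For the first $N-N'$ updates, use $g_n=R^{-1}u_n^{\mathsf T}/(p(n+1))$. The mean transition of update $n$ is $\frac{n}{n+1}I$, so

$$(n+1)^2m_n\le(1+c/n^2)\,n^2m_{n-1}+c$$

for a constant $c$. Thus $m_n\le c_0/n$, uniformly in $\|w^o\|\le1$, where $c_0$ depends only on the data model.

For the last $N'$ updates, use $g_n=A(j/N')z_n/(pN')$, where $j=N+1-n$. In this phase

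$$m_n\le(1+O(1/N))\,m_{n-1}+O(1/N^2),$$

so $m_n=O(1/N)$ throughout. Apply (3) to this phase. Its middle sum is $O(1/N^2)$. The matrices $\Phi_j$ are Euler approximations to the path and converge uniformly to it. By equality in (4),

$$\limsup_{N\to\infty}N\zeta_N\le\frac{c_0\varepsilon^2}{\theta}+\frac{\sigma^2\ell^2}{1-\theta}.$$

Let $\varepsilon\to0$, then $\theta\to0$, and then $\ell\downarrow D(I,0)$. □

For $\pi=0$, the straight path from $I$ toward $0$ has length $\sqrt L$. Hence $\Gamma(R,0)=1$.

The main observation is that when $\Phi b_i=0$, later updates will erase any error in coordinate $i$. That coordinate can then be used to work on any direction that remains to be learned.

**Lemma 2 (Steering).** *For $i$ in an index set $J$, let $f_i$ be a unit vector in $\operatorname{range}\Phi$ and let $c_i\in\mathbb R^L$. Put $\Delta=\sum_{i\in J}f_ic_i^{\mathsf T}$. Suppose that, for each $i\in J$, both $\Phi b_i$ and $(\Phi-\Delta)b_i$ are nonnegative multiples of $f_i$, possibly zero. Then*

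$$D(\Phi,\Phi-\Delta)^2\le\|\Delta\|_F^2+\rho\sum_{i\in J}\|c_i\|^2.$$

**Proof.** Define $E$ by $Eb_i=f_i$ for $i\in J$ and $Eb_i=0$ otherwise. By (8), moving to $\Phi+\delta E$ costs $O(\delta)$. Then follow $\Phi(s)=\Phi+\delta E-s\Delta$ for $0\le s\le1$.

For $i\in J$, we have $\Phi(s)b_i=t_i(s)f_i$ with $t_i(s)\ge\delta$. Take $a_i(s)=c_i/t_i(s)$ for $i\in J$, and take the other rows to be zero. Then $\Phi(s)BA(s)=\Delta$, and $q$ equals the stated bound at all times. Let $\delta\downarrow0$ and use lower semicontinuity. □

For diagonal $R$, take $\Phi=I$ and $f_i=c_i=e_i$ for all $i$. This shows that Proposition 1 is then an equality.

**Proposition 2 (Uniform Upper Bound).** *Under Assumption 1, linear gains designed from $R$, $\pi$ and $N$ give*

$$\Gamma(R,\pi)\le\frac{3+2\sqrt2}{1-\pi}.$$

*If $L+1$ is a power of two, they give $\Gamma(R,\pi)\le\Lambda_L/(1-\pi)$.*

**Proof.** Let $P_m$ be the orthogonal projector onto $\operatorname{span}(e_{m+1},\dots,e_L)$. Since $B$ is upper triangular, $P_mb_i=0$ for $i\le m$, and $P_mb_{m+1}$ is a positive multiple of $e_{m+1}$.

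For $1\le r\le\min(m+1,L-m)$, apply Lemma 2 to $\Phi=P_m$ with

$$J=\{1,\dots,r-1\}\cup\{m+1\},\qquad f_i=c_i=e_{m+1+i}\ \ (i<r),\qquad f_{m+1}=c_{m+1}=e_{m+1}.$$

This gives $D(P_m,P_{m+r})\le\sqrt{r/p}$. Consequently $D(I,P_m)\le\ell_m/\sqrt p$, where

$$\ell_0=0,\qquad \ell_m=\ell_{\lfloor m/2\rfloor}+\sqrt{\lceil m/2\rceil}.$$

We have $\ell_m\le(1+\sqrt2)\sqrt m$ by induction, because

$$(1+\sqrt2)\sqrt{\lfloor m/2\rfloor}+\sqrt{\lceil m/2\rceil}
=\sqrt{2\lfloor m/2\rfloor}+\Big(\sqrt{\lfloor m/2\rfloor}+\sqrt{\lceil m/2\rceil}\Big)\le\sqrt m+\sqrt{2m}.$$

Thus

$$D(I,P_m)\le\sqrt{\alpha m/p}.\tag{9}$$

If $L+1$ is a power of two, summing a geometric series gives $\ell_L=(1+\sqrt2)(\sqrt{L+1}-1)$. Since $P_L=0$, Lemma 1 proves both claims. □

**Remark 1.** In forward time, half of the coordinates accumulate gradient information for the other half. The stored correction is then transferred through the error signal, and the procedure is repeated on the half that served as storage. The same halving of a workspace is used for in-place sorting [10].

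### 3.4. Sharpness for Oversampled Inputs

Consider the Toeplitz covariance

$$R_h(i,l)=\frac{\sin(h(i-l))}{h(i-l)},\qquad R_h(i,i)=1.$$

It describes $L$ samples, spaced $h$ apart, of a signal with a flat spectrum on $[-1,1]$. We first show that, for small $h$, the number of directions that can be learned simultaneously is limited. The proof uses divided differences, which are a standard tool for flat limits of kernel matrices; see [11] for such limits.

**Lemma 3 (Available Directions).** *Fix $L$ and $M,\eta>0$. There are $c,h_0>0$ with the following property for $R=R_h$, $0<h\le h_0$. If $\|\Phi\|\le M$ and $\|\Phi e_m\|\ge\eta$, then some orthogonal projector $Q$ of rank at most $m$ satisfies*

$$\|(I-Q)\Phi b_i\|\le ch\,\|\Phi b_i\|\qquad\text{for all }i.$$

**Proof.** Let $b(t)$ be the function $\omega\mapsto\exp(\mathrm i\omega t)$ in $L^2([-1,1],d\omega/2)$, regarded as a real Hilbert space. This curve is smooth, and its derivatives at zero are linearly independent. The vectors $b(h),\dots,b(Lh)$ are linearly independent and have Gram matrix $R_h$. Identifying their Gram–Schmidt basis with $e_1,\dots,e_L$ identifies $b(ih)$ with $b_i$.

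Let $S=\{i_1<\dots<i_m\}$. For $k\le m$, the divided difference of $b$ at $i_1h,\dots,i_kh$ equals $b^{(k-1)}(0)/(k-1)!+O(h)$. It is a combination of $b_{i_1},\dots,b_{i_k}$ with coefficients $O(h^{1-k})$, the last of which is positive.

Gram–Schmidt orthogonalization is smooth on linearly independent tuples. Hence the $m$th Gram–Schmidt vector of these divided differences is a combination of them with bounded coefficients. It also lies within $O(h)$ of a limit that does not depend on $S$. For $S=\{1,\dots,m\}$, this vector is $e_m$. Thus, for every $S$,

$$e_m=\sum_{i\in S}t_ib_i+O(h),\qquad |t_i|=O(h^{1-m}).\tag{10}$$

For $l\notin S$, the divided difference on $S\cup\{l\}$ is bounded, and its coefficient of $b_l$ has modulus at least $(Lh)^{-m}$. Therefore

$$\operatorname{dist}\big(b_l,\operatorname{span}\{b_i:i\in S\}\big)=O(h^m).\tag{11}$$

All implied constants depend only on $L$.

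Now let $S$ index the $m$ smallest values of $\|\Phi b_i\|$, and let $Q$ project onto $\operatorname{span}\{\Phi b_i:i\in S\}$. For small $h$, (10) gives $\max_{i\in S}\|\Phi b_i\|\ge c'\eta h^{m-1}$ with $c'>0$. Every $l\notin S$ therefore has $\|\Phi b_l\|\ge c'\eta h^{m-1}$, while (11) gives $\|(I-Q)\Phi b_l\|=O(Mh^m)$. For $i\in S$ the residual is zero. □

This restriction leads to a scheduling problem in which one processor is available at first and every finished job supplies another. The same growth rule appears, with a different objective, in the freeze-tag problem [12].

**Lemma 4 (Scheduling).** *For $m=1,\dots,L$, let $t_m\in[0,1]$, and let $\theta_m:[0,1]\to[0,1]$ be measurable and vanish after $t_m$. Suppose that $\tau_m=\int_0^1\theta_m>0$ and that, almost everywhere,*

$$\sum_m\theta_m(t)\le1+\#\{m:t_m<t\}.$$

*Then $\sum_m1/\tau_m\ge L\Lambda_L$.*

**Proof.** Put $s=1/(\sqrt{L+1}-1)$, $W(t)=\alpha/(t+s)$ and $I_m=-\int_0^1W'\theta_m$. Since $-W'$ is positive and decreasing,

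$$I_m\ge W(t_m-\tau_m)-W(t_m).$$

The Cauchy–Schwarz inequality and the identity $(1+\sqrt\alpha)^2=2\alpha$ give

$$\frac1{\tau_m}+W(t_m-\tau_m)\ge\frac{(1+\sqrt\alpha)^2}{t_m+s}=2W(t_m).$$

Hence $1/\tau_m+I_m\ge W(t_m)$. On the other hand, the hypothesis gives

$$\sum_mI_m\le W(0)-W(1)+\sum_m\big(W(t_m)-W(1)\big).$$

Subtracting, we obtain

$$\sum_m\frac1{\tau_m}\ge(L+1)W(1)-W(0)=\alpha(\sqrt{L+1}-1)^2.\qquad\square$$

**Proposition 3 (Lower Bound for Oversampled Inputs).** *Under Assumptions 1 and 2, for every $L$ and every $0<\pi<1$,*

$$\liminf_{h\downarrow0}\Gamma(R_h,\pi)\ge\Lambda_L+\frac{\pi}{1-\pi}.$$

**Proof.** Since $\Lambda_L+\rho<6/p$, we may assume $N\zeta_N\le6\sigma^2L/p$. By (5) and (6),

$$\|\Phi_j\|\le M:=1+\sqrt{6L/p},\qquad V\le 6L/(p\rho).$$

Fix $\eta\in(0,1/2)$. Let $j_m$ be the first $j$ with $\|\Phi_je_m\|\le\eta$. It exists for large $N$, because $\Phi_N\to0$.

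For $1\le j\le\max_mj_m$, apply Lemma 3 to $\Phi_{j-1}$ and the least $m$ with $j_m\ge j$. This gives a projector $Q_j$ with

$$\operatorname{rank}Q_j\le1+\#\{m:j_m<j\}.\tag{12}$$

By (6),

$$\sum_j\|(I-Q_j)\Delta_j\|\le ch\sqrt{LV}\le\eta$$

once $h$ is below a threshold that depends only on $L$, $\pi$ and $\eta$. For each $m$, it follows that

$$1-\eta\le\sum_{j\le j_m}e_m^{\mathsf T}\Delta_je_m\le\eta+\sum_{j\le j_m}\|Q_je_m\|\,\|\Delta_je_m\|.\tag{13}$$

Set $t_m=j_m/N$. Let $\theta_m=\|Q_je_m\|^2$ on $((j-1)/N,j/N]$ for $j\le j_m$, and let $\theta_m=0$ elsewhere. Applying Cauchy–Schwarz to (13) gives

$$(1-2\eta)^2\le\tau_m\,N\sum_j\|\Delta_je_m\|^2.$$

In particular $\tau_m>0$, and (12) supplies the remaining hypothesis of Lemma 4. Dividing by $\tau_m$ and summing over $m$ yields $U\ge(1-2\eta)^2L\Lambda_L$.

By (5) and (7), $\Gamma(R_h,\pi)\ge(1-2\eta)^2\Lambda_L+\rho$ for all sufficiently small $h$. Let $\eta\downarrow0$. □

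**Corollary 1 (Sharp Constant).** *Under Assumptions 1 and 2, for $0<\pi<1$,*

$$3+2\sqrt2+\frac{\pi}{1-\pi}\ \le\ \Gamma^*(\pi)\ \le\ \frac{3+2\sqrt2}{1-\pi}.\tag{14}$$

*Thus $\lim_{\pi\downarrow0}\Gamma^*(\pi)=3+2\sqrt2$, whereas $\Gamma^*(0)=1$. If $L+1$ is a power of two, the worst-case loss factor in dimension $L$ tends to exactly $\Lambda_L$ as $\pi\downarrow0$.*

**Proof.** Combine Propositions 2 and 3. For (14), let $L\to\infty$. □

**Remark 2.** The discontinuity at $\pi=0$ concerns the worst case. The oversampling required in Proposition 3 depends on $\pi$.

## 4. Further Insight into the Optimal Gains

### 4.1. Sparse Updates

The lower bound in (14) is also exact to leading order when few entries survive.

**Proposition 4 (Sparse Limit).** *Under Assumptions 1 and 2, $\Gamma(R,\pi)\le L+\rho$. Moreover,*

$$\lim_{\pi\uparrow1}\,(1-\pi)\,\Gamma^*(\pi)=1.$$

*Linear gains suffice for both statements.*

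The doubling construction leaves many coordinates idle. To avoid this, we reserve a small fraction of the coordinates and use them to keep the directions $\Phi b_i$ of the others well spread. The first lemma bounds the cost of such corrections. The second lets all the other coordinates work together.

**Lemma 5 (Corrections).** *Suppose that $m\ge1$, that $\Phi b_i=\Phi'b_i=0$ for $i\le m$, and that $\operatorname{range}\Phi'\subseteq\operatorname{range}\Phi$. If $\Delta=\Phi-\Phi'$ has rank $r$, then*

$$D(\Phi,\Phi')\le\|\Delta\|\Big(\sqrt{r\lceil r/m\rceil}+r\sqrt{2\rho/m}\Big).$$

**Proof.** The left singular vectors of $\Delta$ lie in $\operatorname{range}\Phi$, and its right singular vectors are orthogonal to $b_1,\dots,b_m$. Split its singular value decomposition into $\lceil r/m\rceil$ parts $\Delta^{(k)}$ of ranks $r_k\le m$.

In part $k$, divide each rank-one term equally among its own $\lfloor m/r_k\rfloor\ge m/(2r_k)$ indices from $\{1,\dots,m\}$. By Lemma 2, subtracting this part costs at most

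$$\|\Delta\|\sqrt{r_k+2\rho r_k^2/m}\le\|\Delta\|\big(\sqrt{r_k}+r_k\sqrt{2\rho/m}\big),$$

provided that the current matrix still has the range of $\Phi$.

To ensure this, scale all parts by $t\in(0,1)$. Each matrix $\Phi-t(\Delta^{(1)}+\dots+\Delta^{(k)})$ has range inside that of $\Phi$. It has the same rank for all but finitely many $t$, since a maximal nonzero minor of $\Phi$ becomes a nonzero polynomial in $t$. Sum the costs and let $t\uparrow1$. □

**Lemma 6 (Descent Step).** *Let $\|T\|\le1$, and let the nonzero singular values of $\Psi$ be at least $\eta$. Let $y_i$ be the normalization of $\Psi Tb_i$, with $y_i=0$ if that vector vanishes. Put $F=\sum_iy_iy_i^{\mathsf T}$. For $\lambda\ge1$, let $Q$ be the spectral projector of $F$ for its eigenvalues at most $\lambda$. Given $\varepsilon\in(0,1)$, put $s=\varepsilon\eta/\lambda^2$. Then some $\Psi'$ with the same kernel as $\Psi$ satisfies*

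$$\|\Psi'\|_*\le\|\Psi\|_*-s\big(\operatorname{tr}(FQ)-\varepsilon L\big),\qquad \|\Psi'\|\le\|\Psi\|+\varepsilon s,$$

$$D(\Psi T,\Psi'T)\le e^\varepsilon s\sqrt{(\lambda+\rho)L}.$$

**Proof.** Let $S=(\Psi\Psi^{\mathsf T})^{1/2}$, $O=S^+\Psi$ and $X=FQS^+$. Then $\Psi=SO$, $\|O\|\le1$ and $s\|X\|\le\varepsilon/\lambda$. Use the constant control with rows

$$a_i^{\mathsf T}=y_i^{\mathsf T}QOT/\|\Psi Tb_i\|,$$

where $a_i=0$ if $y_i=0$. It satisfies $\Psi TBA=X\Psi T$, so it produces the path $e^{-tX}\Psi T$. For $0\le t\le s$,

$$q\le e^{2\varepsilon}\big(\|FQ\|_F^2+\rho L\big)\le e^{2\varepsilon}(\lambda+\rho)L.$$

Take $\Psi'=e^{-sX}\Psi$. Since $\|X\Psi\|\le\lambda$, this matrix differs from $(S-sFQ)O$ by at most $s^2\|X\|\lambda\le\varepsilon s$ in spectral norm. Finally, $0\preceq S-sFQ\preceq S$, because $\operatorname{range}F\subseteq\operatorname{range}S$ and $s\lambda\le\eta$. Both norm bounds follow. □

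**Proof of Proposition 4.**

*Step 1: the bound $L+\rho$.* Fix $\varepsilon\in(0,1)$ and put $c=e^\varepsilon\sqrt{(L+\rho)L}/((1-\varepsilon)L)$. The set

$$\mathcal S=\{\Phi:\ D(I,\Phi)\le c\,(L-\|\Phi\|_*)\}$$

is compact and contains $I$. Choose $\Phi\in\mathcal S$ with least $\|\Phi\|_*$, and suppose that $\Phi\ne0$.

Take a unit vector $f\in\operatorname{range}\Phi$, and define $E$ by $Eb_i=f$ for all $i$. For small $\delta>0$, the matrix $\Psi=\Phi+\delta E$ has $\Psi b_i\ne0$ for all $i$. It has the range of $\Phi$, and its nonzero singular values exceed some $\eta>0$ that does not depend on $\delta$.

Apply Lemma 6 with $T=I$ and $\lambda=L$, so that $\operatorname{tr}(FQ)=L$. By (8) and lower semicontinuity, any limit point of $\Psi'$ as $\delta\downarrow0$ belongs to $\mathcal S$ and has smaller $\|\cdot\|_*$ than $\Phi$. This is a contradiction, so $0\in\mathcal S$. Lemma 1 and $\varepsilon\downarrow0$ give $\Gamma\le L+\rho$.

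*Step 2: preparation for long filters.* Now fix $\varepsilon\le1/100$ and suppose that $L\ge8/\varepsilon^2$. Put $m=\lceil\varepsilon L\rceil\le2\varepsilon L$ and $H=\operatorname{range}P_m$. By (9), reaching $P_m$ costs at most $\sqrt{2\alpha\varepsilon L/p}$. From then on, Lemma 5 bounds the cost of a correction $\Delta$ of rank $r$ by

$$\sqrt{2/\varepsilon}\;\|\Delta\|\,\big(1+\sqrt\rho\;r/L\big)\sqrt L.\tag{15}$$

We next use a constrained version of Forster's transform [13]. Among operators $0\prec X\preceq I$ on $H$, minimize

$$\sum_{i>m}\log\big((P_mb_i)^{\mathsf T}X\,P_mb_i\big)-\varepsilon^{-1}\log\det X.$$

The vectors $P_mb_i$, $i>m$, form a basis of $H$. By Hadamard's inequality, the sum is at least $\log\det X$ plus a constant, so a minimizer exists. At the minimizer, the gradient is $-Z$ for some $Z\succeq0$ with $Z(I-X)=0$.

Let $T=X^{1/2}$ on $H$ and $T=0$ on $H^\perp$. Put $\beta_i=Tb_i/\|Tb_i\|$ for $i>m$. The optimality condition gives, on $H$,

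$$\sum_{i>m}\beta_i\beta_i^{\mathsf T}=\varepsilon^{-1}I-TZT\preceq\varepsilon^{-1}I.\tag{16}$$

The left side acts as $1/\varepsilon$ on $\operatorname{range}(I-X)$, and its trace is at most $L$. Hence $P_m-T$ has rank at most $\varepsilon L$. Its norm is at most one. Move from $P_m$ to $T$ by a correction.

*Step 3: the rounds.* We keep $\Phi=\Psi T$, with $\Psi$ vanishing on $H^\perp$, and start from $\Psi=P_m$. Thus $\Phi$ and $\Psi$ have the same range. Each round has three parts.

(a) Set the singular values of $\Psi$ below $2\varepsilon$ to zero. If the remaining rank $r$ is less than $\varepsilon L$, move to $0$ and stop.

(b) Choose a partial isometry $E$ from an $r$-dimensional subspace of $H$ onto $\operatorname{range}\Psi$ such that $\|E\beta_i\|^2\ge\varepsilon/2$ for all but $\varepsilon L$ indices. Such a choice exists. For a uniformly random subspace, $\|E\beta_i\|^2$ has mean $r/\dim H\ge\varepsilon$ and variance at most $2r/(\dim H)^2$. By Chebyshev's inequality, each index fails with probability at most $8/r\le\varepsilon$.

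Put $\gamma_0=\varepsilon$ and $\gamma_{k+1}=\varepsilon^4\gamma_k^8$. For some $k<\lceil1/\varepsilon\rceil$, at most $\varepsilon L$ of the numbers $\|\Psi\beta_i\|$ lie in $[\gamma_{k+1},\gamma_k)$. Set

$$\gamma=\gamma_k,\qquad \lambda=\gamma^{-4},\qquad s=\varepsilon^2\gamma^8,\qquad \delta=\varepsilon s,$$

so that $\gamma_{k+1}=\varepsilon\delta$. Move to $\Psi_1=\Psi+\delta E$. This matrix has the range of $\Psi$, and its nonzero singular values are at least $\varepsilon$.

(c) Apply Lemma 6 to $\Psi_1$ with $\eta=\varepsilon$ and this $\lambda$.

The moves in (a) and (b) are corrections covered by (15).

*Step 4: progress in one round.* We claim that if $\|\Psi_1\|\le2$, then in (c)

$$\operatorname{tr}(FQ)\ge(1-44\varepsilon)L.\tag{17}$$

Call an index $i>m$ *large* if $\|\Psi\beta_i\|\ge\gamma$. Then $\|\Psi_1\beta_i\|\ge\gamma/2$, and we put $y_i'=y_i$.

Call it *small* if $\|\Psi\beta_i\|<\varepsilon\delta$ and $\|E\beta_i\|^2\ge\varepsilon/2$. Then $y_i\neq0$, and we put $y_i'=E\beta_i/\|E\beta_i\|$. In this case

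$$\|y_i-y_i'\|\le\frac{2\|\Psi\beta_i\|}{\delta\|E\beta_i\|}\le\sqrt{8\varepsilon}.$$

Put $y_i'=0$ for all other indices. At most $2\varepsilon L$ of these exceed $m$, and $y_i=0$ for $i\le m$.

Let $Y$ and $Y'$ have columns $y_i$ and $y_i'$. Using (16) for the last bound, we obtain

$$\operatorname{tr}F\ge(1-4\varepsilon)L,\qquad \|Y-Y'\|_F^2\le10\varepsilon L,\qquad \|Y'\|^2\le\frac{16}{\gamma^2\varepsilon}+\frac2{\varepsilon^2}\le\frac\lambda4.$$

Put $\chi=\|(I-Q)Y\|_F$. Then $\chi^2=\operatorname{tr}(F(I-Q))\ge\lambda\operatorname{rank}(I-Q)$, and so

$$\chi\le\|Y'\|\sqrt{\operatorname{rank}(I-Q)}+\sqrt{10\varepsilon L}\le\chi/2+\sqrt{10\varepsilon L}.$$

Thus $\chi^2\le40\varepsilon L$, which proves (17).

*Step 5: total cost.* By (17) and Lemma 6, a completed round decreases $\|\Psi\|_*$ by at least $(1-46\varepsilon)sL$. It increases $\|\Psi\|$ by at most $2\varepsilon s$. By induction over the rounds,

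$$\sum s\le\frac1{1-46\varepsilon}\le2,$$

and the condition $\|\Psi_1\|\le2$ always holds. The possible values of $s$ and $\lambda$ form a finite set that depends only on $\varepsilon$. Hence the procedure stops after a number of rounds bounded in terms of $\varepsilon$.

The sum of $\|\Delta\|\,r/L$ over all corrections is at most $7\varepsilon$. Step 2 contributes at most $\varepsilon$. The truncations contribute at most $2\varepsilon$, since the rank never increases. The perturbations contribute at most $2\varepsilon$, and so does the final move.

Add the costs (9) and (15) to those of part (c), and apply Lemma 1. This gives

$$\sqrt{\Gamma(R,\pi)}\le\big(1+O(\sqrt\varepsilon)\big)\sqrt\rho+C_\varepsilon,$$

where the implied constant is absolute and $C_\varepsilon$ depends only on $\varepsilon$. By Step 1, the same bound holds for $L<8/\varepsilon^2$ after enlarging $C_\varepsilon$. Take the supremum over all models, let $\rho\to\infty$, and then let $\varepsilon\downarrow0$. Proposition 1 gives the reverse inequality. □

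### 4.2. Scalar and Commuting Gains

The usual choices of gain do not give a uniform bound, however they vary in time.

**Proposition 5 (Restricted Gains).** *Let Assumptions 1 and 2 hold, with $0<\pi<1$.*

*(a) For gains $g_n(u)=\mu_nu^{\mathsf T}$, the loss factor is at least (1).*

*(b) For every power of two $L\ge2$, there is an $R$ for which linear gains with $G_nR=RG_n$ have loss factor at least $L/4$. For fixed $\pi$ and $L\to\infty$, this is $\Omega(\log\kappa/\log\log\kappa)$, where $\kappa$ is the eigenvalue spread of $R$.*

**Proof.** (a) Here $A_j=p\mu_nB^{\mathsf T}$. With $C=B^{-\mathsf T}(\operatorname{diag}R)^{1/2}$, we have

$$V=N\sum_j\|\Delta_jC\|_F^2\ge\|(I-\Phi_N)C\|_F^2\longrightarrow\operatorname{tr}(R^{-1}\operatorname{diag}R).$$

Combine this with (5) and (7).

(b) Let $O$ be orthogonal with entries $\pm L^{-1/2}$. Put $h=\sqrt\pi/(32L^{5/2})$ and $B=\operatorname{diag}(1,h,\dots,h^{L-1})\,O$. Section 3.2 applies to this factor of $R=B^{\mathsf T}B$, since it did not use triangularity.

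The eigenvalues of $R$ are distinct, so $BA_j=pBG_nB^{\mathsf T}$ is diagonal. Thus $\Phi_j$ is diagonal, with entries $\phi_j(m)$. We may assume $U+\rho V\le L^2$. Then $|\phi_j(m)|\le2L$ by (6).

Let $j_m$ be the first $j$ with $|\phi_j(m)|\le1/4$, and put $j_0=0$. For $m<L$ and $1\le j\le j_m$, entry $m+1$ of $\Phi_{j-1}b_i$ has modulus at most $8Lh\|\Phi_{j-1}b_i\|$. By (6), the total change of $\phi(m+1)$ up to $j_m$ is at most $8Lh\sqrt{LV}\le1/4$.

Hence $j_{m+1}>j_m$ and $\|\Phi_{j_{m+1}}-\Phi_{j_m}\|_F\ge1/2$ for $0\le m<L$. By (6), $U\ge L^2/4$, and (5) gives the claim. Finally, $\log\kappa=2(L-1)\log(1/h)=\Theta(L\log L)$. □

## 5. Examples

For $L=3$, the schedule of Proposition 2 has three phases after the warm-up of Lemma 1. Write $\epsilon_n=d_n-u_n\psi_{n-1}$.

1. Coordinate 2 is driven by $z_n(2)\epsilon_n$, while coordinate 1 accumulates $z_n(3)\epsilon_n$ with a large amplification $1/\delta$.
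2. A short phase transfers the accumulated correction. The stored signal is amplified, so a small integrated gain suffices and the masks add little noise.
3. Coordinate 1 is estimated from $z_n(1)\epsilon_n$.

The first and third phases have durations in the limiting ratio $\sqrt2:1$. The loss factor is at most $1.943/(1-\pi)$ for every $3\times3$ covariance.

Corollary 1 gives the following limits of the worst-case loss factor as $\pi\downarrow0$.

| $L$ | 1 | 3 | 15 | 63 | 255 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\Lambda_L$ | 1 | 1.943 | 3.497 | 4.533 | 5.143 | 5.828 |

For a comparison with scalar step-sizes, take two unit-variance regressor entries with correlation $0.99$, and let $\pi=1/2$. By Proposition 5(a), every step-size schedule has a loss factor above $51$. By Propositions 1 and 4, the best matrix gains have a loss factor between $2$ and $3$.

## 6. Conclusions

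For i.i.d. data and recursions of the form (2), the factor $1/(1-\pi)$ is a lower bound on the asymptotic cost of missing update entries. Predetermined matrix gains come within a factor $3+2\sqrt2$ of it for every covariance, and no smaller constant is valid for all $\pi$. For very sparse updates, the bound $1/(1-\pi)$ is attained to leading order, uniformly in the covariance.

The constructions require knowledge of $R$ and $N$, and they control only the final estimate. They economize on samples, but their matrix gains need more arithmetic than scalar step-sizes. The limit $N\to\infty$ is taken with $R$ fixed, and we give no uniform bound on how large $N$ must be. The lower bounds do not cover additional memory, nonlinear functions of the error, or gains that see the mask. The exact value of $\Gamma^*(\pi)$ between its two limiting regimes remains open.
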